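# Elementary Proofs of D-Optimality Bounds for Gaussian Process Sensor Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Ji and Saibaba place sensors for Gaussian process regression by applying column subset selection to the covariance matrix or to a Nyström approximation of it. Their guarantee for the randomized algorithm passes through eigenvalue bounds for the approximation and a deviation inequality for a product of Gaussian matrices. We give a short, self-contained proof that needs neither. It uses the Gram–Schmidt formula for a determinant and one scalar Chernoff bound, and it yields a slightly stronger theorem. The same determinant formula proves their bound for exact eigenvectors and removes the exponential factor from their bound for greedy pivoted Cholesky. It also gives a guarantee for randomly pivoted Cholesky, a case they left open.

## 1 Introduction

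A spatial field must often be reconstructed from a small number of noisy point measurements, whose locations are fixed before any data are seen. Suppose that the field is a Gaussian process with covariance matrix $K$ on $n$ candidate locations, that the noise variance is $\eta^2>0$, and that $k<n$ sensors are available. A design is a selection matrix $S\in\mathbb R^{n\times k}$, consisting of $k$ distinct columns of the identity. Its D-optimality, which is twice its expected information gain, is

$$\phi_D(S)=\log\det(I+\eta^{-2}S^\top KS).$$

Chen, Ji and Saibaba [1] choose $S$ by the Golub–Klema–Stewart (GKS) method, which runs a pivoted QR factorization on the leading eigenvectors of $K$. For large $n$, their NysGKS algorithm takes the eigenvectors from a randomized Nyström approximation $\widehat K$. They prove four theorems. We regard the guarantee for NysGKS, their Theorem 3, as the main one, since their Theorems 1 and 2 lead up to it. We reprove all four and keep their numbering.

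The proof in [1] bounds each leading eigenvalue of $\widehat K$ from below. This requires control over whole subspaces, and hence a bound on the norm of a random matrix. But $\phi_D$ is a log-determinant, and a determinant can be bounded one vector at a time. It turns out that $k$ test vectors suffice, and each leads to a scalar chi-squared calculation.

### 1.1 Contributions and Outline of Paper

- **Conceptual GKS (Section 3.1).** Both sides of [1, Theorem 1] are read off from one QR factorization, without eigenvalue interlacing.
- **NysGKS (Section 3.2.1).** We prove [1, Theorem 3] without Nyström eigenvalue bounds or estimates for norms of random matrices. The failure probability improves from $3e^{-p}$ to $e^{-p}$, and the oversampling requirement from $p\ge4$ to $p\ge1$.
- **Pivoted Cholesky (Section 3.2.2).** We remove the factor $4^{i-1}$ from [1, Theorem 4]. The improved bound also holds in expectation for random pivots.

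Section 2 fixes notation, Section 3 states the results, and Section 4 proves them. Appendix A contains the eigenvalue bound, which is no longer needed for the other results, and a discussion of the stabilizing shift in NysGKS.

### 1.2 Related work

The closest work is [1], and we know of no other proof of its Theorem 3. Its analysis of GKS adapts that of Eswar, Rao and Saibaba [2], and its eigenvalue bound adapts an argument of Saibaba, Alexanderian and Ipsen [3]. Its probabilistic estimate is imported from the proof of Theorem 10.8 of Halko, Martinsson and Tropp [4]. That proof relies on Gordon's bound for the expected norm of a scaled Gaussian matrix, on Gaussian concentration for Lipschitz functions, and on tail bounds for two norms of a Gaussian pseudoinverse.

Our ingredients are classical, and the contribution is the way they are combined. The upper bound in Lemma 1 is Hadamard's inequality. The lower bound is a variant of Drury's inequality $\det(I+T^\top T)\ge\prod_i(1+t_{ii}^2)$ for triangular $T$ [5, 6], proved by the usual variational argument for Bergström's inequality. Bounding a log-determinant by sums of logarithms of chi-squared variables, through vectors that cancel interfering directions, is a standard device for multi-antenna channels [7], [8, Chapter 8].

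Up to scaling, our test vectors are the columns of the matrix $\Omega(V_k^\top\Omega)^\dagger$ that underlies [1, 3, 4]. The chi-squared law used for them is the classical one for the diagonal of an inverse Wishart matrix; see, for example, [9, Section 2.4]. The norm estimate in Lemma 2 is known from [10], and the estimate for a greedy pivot in Section 4.4 appears in [1]. We include proofs of all these facts.

Other analyses of the same approximations concern different quantities. Persson and Kressner [11] bound Nyström errors for operator monotone functions, including $\log(1+x)$. Epperly and Webber [12] obtain sharp bounds on the expected trace error. Ipsen and Saibaba [13] use submodularity to compare the pivots of QR and Cholesky factorizations with a subset of maximal volume.

## 2 Background

### 2.1 Notation

We write $A\preceq B$ when $B-A$ is positive semidefinite, and $\|\cdot\|$ for the Euclidean or spectral norm. The matrix $K\succeq0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. The first $k$ eigenpairs form $\Lambda_k$ and $V_k$, and the rest form $\Lambda_\perp$ and $V_\perp$. A maximizer of $\phi_D$ is denoted by $S_{\rm opt}$. A Gaussian matrix or vector has independent standard normal entries.

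### 2.2 Rank-Revealing QR and GKS Selection

Fix $f>1$. Given $M\in\mathbb R^{k\times n}$ of rank $k$, strong rank-revealing QR [10, Algorithm 4] returns a selection matrix $S$ such that

$$MS\text{ is invertible and every entry of }(MS)^{-1}M\text{ has modulus at most }f. \tag{1}$$

This is the stopping rule of the algorithm. By Cramer's rule, a larger entry identifies a column swap that multiplies $|\det(MS)|$ by more than $f$, and only finitely many such swaps are possible.

The *GKS selection for* a matrix $A\succeq0$ is the $S$ obtained when the rows of $M$ are $k$ leading orthonormal eigenvectors of $A$. We set

$$\rho=1+f^2k(n-k),\qquad \alpha=\eta^{-2}/\rho .$$

### 2.3 Nyström Approximation

For a test matrix $\Omega$ with $n$ rows, the Nyström approximation of $K$ is

$$\widehat K=(K\Omega)(\Omega^\top K\Omega)^\dagger(K\Omega)^\top=K^{1/2}PK^{1/2}, \tag{2}$$

where $P$ is the orthogonal projector onto the range of $K^{1/2}\Omega$. NysGKS returns the GKS selection for $\widehat K$. Its implementation in [1] adds a small shift to guard against rounding errors. As in the proof given there, we work in exact arithmetic with zero shift. Appendix A.2 shows that this convention is necessary and gives the bound for a positive shift.

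## 3 Main Results

### 3.1 Conceptual GKS Algorithm

**Theorem 1.** *Let $c>0$, let $S\in\mathbb R^{n\times k}$ have orthonormal columns, and let $\sigma$ be the smallest singular value of $V_k^\top S$. Then*

$$\log\det(I+c\Lambda_k)\ \ge\ \log\det(I+cS^\top KS)\ \ge\ \log\det(I+c\sigma^2\Lambda_k).$$

*In particular, every selection matrix $S$ with $V_k^\top S$ invertible satisfies*

$$\log\det(I+\eta^{-2}\Lambda_k)\ge\phi_D(S_{\rm opt})\ge\phi_D(S)\ge\log\det\Big(I+\frac{\eta^{-2}\Lambda_k}{\|(V_k^\top S)^{-1}\|^2}\Big).$$

*Proof.* See Section 4.2. ∎

The second display is [1, Theorem 1]. We allow general $c$ and $S$ because both bounds will be reused for $\widehat K$.

### 3.2 Methods based on Nyström Approximations

In Theorems 2–4 we assume $\lambda_k>0$. This is implicit in [1], which divides by $\lambda_k$ and by the $k$th Cholesky pivot.

**Theorem 2.** *Let $\widehat K$ be given by (2), suppose that $V_k^\top\Omega$ has rank $k$, and put $\beta=\|\Lambda_\perp^{1/2}V_\perp^\top\Omega(V_k^\top\Omega)^\dagger\|^2$. Then the $i$th largest eigenvalue of $\widehat K$ satisfies*

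$$\lambda_i\ge\lambda_i(\widehat K)\ge\frac{\lambda_i}{1+\beta/\lambda_i},\qquad 1\le i\le k.$$

*Proof.* See Appendix A.1. ∎

This is [1, Theorem 2], with its symbol $\lambda_i(\Lambda_k^{-1})$ read as $1/\lambda_i$. Appendix A.1 shows that it must be read this way. None of our other proofs uses Theorem 2.

#### 3.2.1 NysGKS

**Theorem 3.** *Let $\Omega\in\mathbb R^{n\times(k+p)}$ be Gaussian with $p\ge1$, and let $S$ be the GKS selection for the approximation (2). Define*

$$\gamma=\left[16\sqrt{\lambda_{k+1}}\sqrt{1+\frac{k}{p+1}}+\sqrt{\operatorname{tr}\Lambda_\perp}\,\frac{8\sqrt{k+p}}{p+1}\right]^2,\qquad D=I+\operatorname{diag}\Big(\frac{\gamma}{\lambda_k},\dots,\frac{\gamma}{\lambda_1}\Big).$$

*With probability at least $1-e^{-p}$,*

$$\phi_D(S_{\rm opt})\ge\phi_D(S)\ge\sum_{i=1}^k\log\Big(1+\frac{\alpha\lambda_i}{1+\gamma/\lambda_i}\Big)\ge\log\det\Big(I+\frac{\eta^{-2}\Lambda_kD^{-1}}{1+f^2k(n-k)}\Big). \tag{3}$$

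*Proof.* See Section 4.3. ∎

Theorem 3 of [1] gives the last expression in (3) as a lower bound, with the same $\gamma$ and $D$, for $p\ge4$ and with probability at least $1-3e^{-p}$.

We keep this value of $\gamma$ for ease of comparison. Put

$$a=\lambda_{k+1}+\frac{\operatorname{tr}\Lambda_\perp}{p+1}. \tag{4}$$

The proof allows any $t>0$ in place of $\gamma$, with failure probability at most $k(2ea/t)^{(p+1)/2}$. For example, take $k=250$ and $p=10$, as in the sea surface temperature experiment of [1]. Then $t=75a$ already gives failure probability below $3e^{-p}$, whereas $\gamma\ge1500a$.

#### 3.2.2 Pivoted Cholesky

Pivoted Cholesky starts from $E_0=K$. At step $i=1,\dots,k$ it chooses an index $s_i$ and sets

$$d_i=(E_{i-1})_{s_is_i},\qquad z_i=E_{i-1}e_{s_i}/\sqrt{d_i},\qquad E_i=E_{i-1}-z_iz_i^\top, \tag{5}$$

where $e_s$ is the $s$th coordinate vector. The greedy rule takes a largest diagonal entry of $E_{i-1}$. The random rule [14] samples a diagonal entry with probability proportional to its value.

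**Theorem 4.** *Let $S$ be the GKS selection for $\widehat K=\sum_{i=1}^kz_iz_i^\top$. Under the greedy rule,*

$$\phi_D(S_{\rm opt})\ge\phi_D(S)\ge\sum_{i=1}^k\log\Big(1+\frac{\alpha\lambda_i}{n-i+1}\Big).$$

*Under the random rule, the same lower bound holds for $\mathbb E\,\phi_D(S)$.*

*Proof.* See Section 4.4. ∎

Theorem 4 of [1] covers only the greedy rule and has $4^{i-1}(n-i+1)$ in the denominator.

### 3.3 Summary and comparison of proofs

Table 1 lists the tools behind each proof, including those inside cited results. The original proof of Theorem 1 is already short. The larger savings are in Theorems 3 and 4.

| Result | Proof in [1] | Proof here |
|---|---|---|
| Theorem 1 | Cauchy interlacing; Weyl monotonicity; an eigenvalue inequality for products | Gram–Schmidt |
| Theorem 3, deterministic part | Theorem 1; Theorem 2, proved by a block formula for a projector, monotonicity of the matrix inverse and interlacing | Theorem 1; Gram–Schmidt |
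| Theorem 3, probabilistic part | Gordon's bound; Gaussian concentration; two pseudoinverse tail bounds | Markov's inequality; the chi-squared moment generating function |
| Theorem 4 | Theorem 1; growth bounds for triangular inverses; repeated interlacing | Theorem 1; Gram–Schmidt |

*Table 1: Ingredients of the two sets of proofs. Both also use the stopping rule (1).*

## 4 Proofs

### 4.1 Additional Background

**Lemma 1.** *Let $A\succeq0$ and $c>0$, and let $U$ have orthonormal columns $u_1,\dots,u_k$. Suppose that the vectors $z_1,\dots,z_k$ satisfy*

$$z_iz_i^\top\preceq A\ \text{ for each } i,\qquad u_j^\top z_i=0\ \text{ for } j>i. \tag{6}$$

*Then*

$$\prod_{i=1}^k\big(1+c\,(u_i^\top z_i)^2\big)\le\det(I+cU^\top AU)\le\prod_{i=1}^k\big(1+c\,u_i^\top Au_i\big).$$

*Proof.* The matrix $I+cU^\top AU$ is the Gram matrix of the $u_i$ in the inner product $x^\top(I+cA)y$. Gram–Schmidt, in the order $u_k,\dots,u_1$, writes its determinant as a product of squared distances:

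$$\det(I+cU^\top AU)=\prod_{i=1}^k\ \min_{x\in u_i+\operatorname{span}(u_{i+1},\dots,u_k)}\big(\|x\|^2+c\,x^\top Ax\big). \tag{7}$$

Taking $x=u_i$ gives the upper bound. Every $x$ in the $i$th minimum has $\|x\|\ge1$ and $x^\top Ax\ge(x^\top z_i)^2=(u_i^\top z_i)^2$, which gives the lower bound. ∎

Condition (6) asks $A$ to dominate each $z_iz_i^\top$ separately, and not their sum. This is what lets us treat the test vectors one at a time. Formula (7) also shows that the determinant is monotone in $A$.

### 4.2 Bounds for GKS Selection

*Proof of Theorem 1.* Take a QR factorization $S^\top V_k=QR$ and put $U=SQ$. Then $\det(I+cU^\top KU)=\det(I+cS^\top KS)$. Since $U^\top V_k=R$ is upper triangular, $u_j^\top v_i=0$ for $j>i$. Thus (6) holds with $A=K$ and $z_i=\sqrt{\lambda_i}\,v_i$. Also, $u_i$ is orthogonal to $v_1,\dots,v_{i-1}$, so $u_i^\top Ku_i\le\lambda_i$. Lemma 1 gives

$$\prod_{i=1}^k(1+c\lambda_ir_{ii}^2)\le\det(I+cS^\top KS)\le\prod_{i=1}^k(1+c\lambda_i).$$

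Each $r_{ii}$ is an eigenvalue of $R$, whose smallest singular value is $\sigma$, so $|r_{ii}|\ge\sigma$. For the second claim, take $c=\eta^{-2}$ and apply the upper bound to $S_{\rm opt}$. ∎

**Lemma 2.** *Let $0\preceq\widehat K\preceq K$, and let $S$ be the GKS selection for $\widehat K$. If orthonormal vectors $u_i$ and vectors $z_i$ satisfy (6) with $A=\widehat K$, then*

$$\phi_D(S)\ge\sum_{i=1}^k\log\big(1+\alpha\,(u_i^\top z_i)^2\big).$$

*Proof.* Let $\widehat\Lambda_k$ and $\widehat V_k$ hold the leading eigenpairs of $\widehat K$, and put $W=\widehat V_k^\top S$. By (1), the matrix $W^{-1}\widehat V_k^\top$ is a column permutation of $[\,I\ \ T\,]$, where $T$ has $k(n-k)$ entries of modulus at most $f$. Hence $\|W^{-1}\|^2=\|I+TT^\top\|\le\rho$. By monotonicity, followed by the lower and upper bounds of Theorem 1 for $\widehat K$,

$$\det(I+\eta^{-2}S^\top KS)\ge\det(I+\eta^{-2}S^\top\widehat KS)\ge\det(I+\alpha\widehat\Lambda_k)\ge\det(I+\alpha U^\top\widehat KU).$$

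Now apply Lemma 1. ∎

### 4.3 Bounds for NysGKS

*Proof of Theorem 3.* Steps 1 and 2 give the bound for an arbitrary threshold $t$. Step 3 converts it to the form (3).

**Step 1: Test vectors.** If $y\in\operatorname{range}(\Omega)$ and $y^\top Ky>0$, then $q=K^{1/2}y/\sqrt{y^\top Ky}$ is a unit vector in the range of $P$. Therefore $qq^\top\preceq P\preceq I$, and (2) gives

$$\frac{(Ky)(Ky)^\top}{y^\top Ky}\preceq\widehat K\preceq K. \tag{8}$$

The vectors $g_j=\Omega^\top v_j$, $1\le j\le n$, are independent Gaussian vectors in $\mathbb R^{k+p}$. Fix $i\le k$, and let $w_i$ be the projection of $g_i$ onto the orthogonal complement of $\{g_j:j\le k,\ j\ne i\}$. This complement is independent of $g_i$ and almost surely has dimension $p+1$. Hence $Y_i=\|w_i\|^2$ has the law $\chi^2_{p+1}$.

Put $y_i=\Omega w_i/\|w_i\|$. Its coordinates $v_j^\top y_i=g_j^\top w_i/\|w_i\|$ equal $\sqrt{Y_i}$ for $j=i$ and vanish for the other $j\le k$. For $j>k$ they are independent standard normal variables, conditionally on $g_1,\dots,g_k$, and so they are independent of $Y_i$. Thus

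$$y_i^\top Ky_i=\lambda_iY_i+X_i,\qquad X_i=\sum_{j>k}\lambda_j(v_j^\top y_i)^2 .$$

Take $u_i=v_i$ and $z_i=Ky_i/\sqrt{y_i^\top Ky_i}$. By (8) and the identity $v_j^\top Ky_i=\lambda_jv_j^\top y_i$, these vectors satisfy (6) with $A=\widehat K$. Moreover, $(u_i^\top z_i)^2=\lambda_i^2Y_i/(\lambda_iY_i+X_i)$. Lemma 2 gives, almost surely,

$$\phi_D(S)\ge\sum_{i=1}^k\log\Big(1+\frac{\alpha\lambda_i^2}{\lambda_i+X_i/Y_i}\Big). \tag{9}$$

So the second inequality in (3) holds whenever $X_i\le\gamma Y_i$ for all $i$.

**Step 2: A scalar tail bound.** Let $a$ be as in (4) and put $m=(p+1)/2$. If $a=0$, every $X_i$ vanishes and the event just described is certain. Suppose that $a>0$.

A standard normal $\xi$ has $\mathbb E e^{s\xi^2}=(1-2s)^{-1/2}$ for $s<1/2$. For $t>0$, Markov's inequality therefore gives

$$\mathbb P\{X_i>tY_i\}\le\mathbb E\,e^{(X_i-tY_i)/(4a)}=\Big(1+\frac t{2a}\Big)^{-m}\prod_{j>k}\Big(1-\frac{\lambda_j}{2a}\Big)^{-1/2}\le\Big(\frac{2ea}{t}\Big)^m .$$

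The last step uses $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. By (4), the numbers $\lambda_j/(2a)$ with $j>k$ lie in this interval and sum to at most $m$. A union bound shows that $X_i\le tY_i$ for all $i\le k$, except with probability at most $k(2ea/t)^m$.

**Step 3: Matching the constants.** Let $\mu=(k+p)/(p+1)=1+(k-1)/(2m)$. Dropping the cross term in the square that defines $\gamma$ gives $\gamma\ge64\mu a$. Since $m\ge1$, Bernoulli's inequality gives $\mu^m\ge k/2$. As $e^3<32$, the failure probability at $t=\gamma$ is at most

$$k\mu^{-m}(e/32)^m\le2e^{-2m}<e^{-p}.$$

This proves the second inequality in (3), and the first holds by definition.

The third is a rearrangement. The numbers $\theta_i=(1+\gamma/\lambda_i)^{-1}$ are nonincreasing, and $D^{-1}=\operatorname{diag}(\theta_k,\dots,\theta_1)$. For $j=k+1-i$,

$$(1+\alpha\lambda_i\theta_i)(1+\alpha\lambda_j\theta_j)-(1+\alpha\lambda_i\theta_j)(1+\alpha\lambda_j\theta_i)=\alpha(\lambda_i-\lambda_j)(\theta_i-\theta_j)\ge0 .$$

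Compare the logarithms of the two products, sum over $i$, and divide by two. ∎

### 4.4 Bounds for Pivoted Cholesky

*Proof of Theorem 4.*

**Step 1: Size of the pivots.** A step of (5) keeps the residual positive semidefinite, by the Cauchy–Schwarz inequality. It annihilates row $s_i$ and leaves zero rows unchanged. Hence $E_{i-1}$ has at most $n-i+1$ nonzero diagonal entries. Some unit vector $x\in\operatorname{span}(v_1,\dots,v_i)$ is orthogonal to $z_1,\dots,z_{i-1}$, and so

$$\operatorname{tr}E_{i-1}\ge x^\top E_{i-1}x=x^\top Kx\ge\lambda_i>0 .$$

In particular, all $k$ steps are well defined. The greedy rule gives $d_i\ge\lambda_i/(n-i+1)$. Under the random rule, each nonzero diagonal entry contributes $1/\operatorname{tr}E_{i-1}$ to the conditional mean of $1/d_i$ given $E_{i-1}$. Therefore $\mathbb E[1/d_i]\le(n-i+1)/\lambda_i$.

**Step 2: Finishing the proof.** We have $z_iz_i^\top\preceq\widehat K=K-E_k\preceq K$. Also, $e_{s_j}^\top z_i=0$ for $j<i$, and $(e_{s_i}^\top z_i)^2=d_i$. Lemma 2, applied to the pairs $(e_{s_i},z_i)$ in reverse order, gives

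$$\phi_D(S)\ge\sum_{i=1}^k\log(1+\alpha d_i).$$

This settles the greedy case. The random case follows from Jensen's inequality applied to $1/d_i$, because $x\mapsto\log(1+\alpha/x)$ is convex and decreasing on $(0,\infty)$. ∎

## 5 Conclusion

The D-optimality guarantees of [1] all follow from the Gram–Schmidt formula (7). The three algorithms differ only in the vectors $z_i$ supplied to it: scaled eigenvectors, images of sketch vectors, or columns of a Cholesky factor. For a Gaussian sketch, the only randomness left is in the $k$ ratios $X_i/Y_i$.

The selection algorithm enters only through the bound $\|W^{-1}\|^2\le\rho$, so any rule with a smaller bound improves Theorems 3 and 4 at once. A natural next question is whether the ratios in (9) can be controlled as simply for sparse or structured test matrices.

## A Additional Proofs

### A.1 Eigenvalues of the Nyström Approximation

*Proof of Theorem 2.* The upper bound follows from $\widehat K\preceq K$. Given a unit vector $x\in\operatorname{span}(v_1,\dots,v_i)$, put $b=\Lambda_k^{-1}V_k^\top x$ and $y=\Omega(V_k^\top\Omega)^\dagger b$. Then $V_k^\top y=b$, so

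$$x^\top Ky=1,\qquad 0<y^\top Ky\le b^\top\Lambda_kb+\beta\|b\|^2\le\lambda_i^{-1}+\beta\lambda_i^{-2}.$$

Inequality (8) holds for any $\Omega$ and gives $x^\top\widehat Kx\ge\lambda_i/(1+\beta/\lambda_i)$. Since $x$ ranges over the unit sphere of an $i$-dimensional subspace, the Courant–Fischer theorem gives the same bound for $\lambda_i(\widehat K)$. ∎

If $\lambda_i(\Lambda_k^{-1})$ in [1, Theorem 2] meant the $i$th largest eigenvalue of $\Lambda_k^{-1}$, the statement would be false. Take $K=\operatorname{diag}(9,2,1)$, $k=2$ and $\Omega=[\,e_1,\ e_2+e_3\,]$. Then $\beta=1$ and $\lambda_2(\widehat K)=5/3$, while that reading gives the lower bound $9/5$. The same reversed order appears in the matrix $D$, where Step 3 of Section 4.3 shows that it is harmless.

### A.2 The Stabilizing Shift

With a shift $\nu>0$, Algorithm 2 of [1] is exactly the unshifted algorithm applied to $K+\nu I$. Since

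$$I+\eta^{-2}S^\top(K+\nu I)S\preceq(1+\nu\eta^{-2})(I+\eta^{-2}S^\top KS),$$

the lower bounds of Theorem 3 for $K+\nu I$ remain valid for $\phi_D(S)$ after subtracting $k\log(1+\nu\eta^{-2})$.

Some correction is necessary. Take $k=1$ and $K=\nu e_1e_1^\top$. The lower bounds in (3) are then positive, while $\phi_D(S)=0$ unless $S=e_1$. The shifted algorithm computes an eigenvector proportional to $(I+e_1e_1^\top)\Omega w$ for some unit vector $w$. Writing $\omega_j^\top$ for the rows of $\Omega$, rule (1) permits $S=e_1$ only if

$$\min_{\|w\|=1}\ \max_{2\le j\le n}|\omega_j^\top w|\le2f\|\omega_1\|.$$

Fix $p$ and $f$, and let $n\to\infty$. An infinite sequence of Gaussian rows is almost surely dense in $\mathbb R^{p+1}$, so the convex hull of $\omega_2,\dots,\omega_n$ eventually contains any given ball. The left side therefore tends to infinity, and the probability that $S=e_1$ tends to zero. Thus [1, Theorem 3] has to be understood for the approximation (2), as it is in the original proof and in ours.
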